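# A First-Order Slater Condition for Nonsmooth Multiobjective Semi-Infinite Problems with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study locally Lipschitz multiobjective semi-infinite problems in $\mathbb R^n$ whose constraints can be represented, near a weakly efficient point, by one Lipschitz inequality and finitely many Lipschitz equations. To such a system we attach a Slater modulus $\sigma$, which measures how large a first-order perturbation must be to make the system inconsistent. If $\sigma>0$, the system has Karush-Kuhn-Tucker multipliers of norm at most $L/\sigma$, where $L$ is a Lipschitz constant of the objectives. No generalized convexity, calmness or closedness is assumed, and abnormal multipliers may exist. Moreover, $\sigma$ is exactly the first-order distance to the systems, with an additional variable allowed, for which the multiplier rule fails. Multipliers for the original constraints follow under standard compactness and continuity assumptions on the inequalities. They also follow under the weak Slater qualification of Kanzi and Nobakhtian, without their closedness hypothesis.

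**Key words:** *semi-infinite programming, multiobjective optimization, Slater condition, constraint qualification, Michel-Penot subdifferential, radius theorem*

**Mathematics Subject Classification:** *90C34, 90C29, 90C46, 49J52*

## 1 Introduction

Slater's condition is the simplest source of Karush-Kuhn-Tucker (KKT, briefly) multipliers in semi-infinite programming. It involves only values of the constraints, and it bounds the multipliers explicitly. It has traditionally been tied to convexity; see [11, 16] for convex problems, [2, 3] for quasiconvex problems, [15] for systems of convex sets, and [8, 14] for finite problems with a convex feasible set.

This paper concerns the multiobjective problem

$$\begin{array}{lll}
\text{(P)} & \inf\big(f_1(x),\ldots,f_m(x)\big) & \\
\text{s.t.} & g_j(x)\le 0 & j\in J,\\
& h_t(x)=0 & t\in T,
\end{array}$$

where all functions are real-valued and locally Lipschitz on $\mathbb R^n$, and $J$, $T$ may be infinite. Kanzi and Nobakhtian [13] studied (P) under a weak Slater constraint qualification, which includes pseudoconvexity of the $g_j$ and infineness of the $h_t$. Their main result [13, Theorem 3.2] is a KKT inclusion involving the closure of the cone generated by the constraint subgradients. They obtain actual multipliers when this cone is closed [13, Theorem 3.3].

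Without convexity, the usual routes to multipliers for Lipschitz problems are the following:

- conditions of Mangasarian-Fromovitz type, which exclude abnormal multipliers [5, 12, 18, 20];
- calmness, error bounds and related properties of the value function [5, 19];
- conditions of Abadie type combined with closedness of the cone just mentioned; see [13] and its references.

The qualification closest to ours is that of Dolgopolik [6]. It concerns finitely many quasidifferentiable constraints, rests on a multidimensional intermediate value theorem, and leads to conditions in terms of quasidifferentials.

We show that a first-order form of Slater's condition needs neither convexity nor directional differentiability. For an active inequality $G\le0$, it asks only for points $x_\nu\to\hat x$, $x_\nu\ne\hat x$, with $G(x_\nu)\le-\kappa\|x_\nu-\hat x\|$ for some $\kappa>0$. When finitely many nonlinear equations are added, it asks that the system stay solvable under continuous perturbations of first-order size $\kappa$. The threshold value of $\kappa$ is the Slater modulus $\sigma$. We prove the following.

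1. If $\sigma>0$, such a system has multipliers of norm at most $L/\sigma$, even for the Michel-Penot subdifferential of the Lagrangian (Theorem 3.3).
2. The resulting qualification for (P) is implied by the weak Slater qualification. Hence both the closure and the closedness hypothesis can be removed from [13, Theorems 3.2 and 3.3] (Theorem 3.5).
3. The absence of abnormal multipliers implies $\sigma>0$ (Theorem 3.4). The converse fails: $\sigma$ can be positive when abnormal multipliers exist, the problem is not calm and the cone is not closed, all at once (Example 4.2).
4. The number $\sigma$ is the exact first-order distance to failure of the KKT rule, if an additional variable is allowed. Thus $\sigma>0$ is the weakest qualification that is stable in this sense (Theorem 4.1).

The gain lies in nonsmooth problems, since for a differentiable system $\sigma>0$ is the classical Mangasarian-Fromovitz condition. Also, an error bound does not imply $\sigma>0$, as the inequality $|x|\le0$ shows.

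Several ideas come from elsewhere. Solvability under all small continuous perturbations is a classical topic of nonlinear analysis [9, 10], and radius theorems are familiar from [7]. Our descent construction adapts Blackwell's approachability scheme [1]. Rockafellar's value function method [19] suggests another approach to the special case of inequalities and Clarke subgradients, but we do not use it.

Section 2 collects the tools. Section 3 introduces the qualification and proves the necessary conditions. Section 4 contains the radius theorem and examples.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms, and $a_+:=\max\{a,0\}$. For $A\subseteq\mathbb R^n$, the convex hull is $conv(A)$, and $cone(A)$ is the convex cone generated by $A\cup\{0\}$. Put

$$A^*:=\{v\mid\langle a,v\rangle\le0\ \ \forall a\in A\},\qquad A^s:=\{v\mid\langle a,v\rangle<0\ \ \forall a\in A\}.$$

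Recall that $A^{**}$ is the closure of $cone(A)$, and that $A^s$ is dense in $A^*$ when $A^s\neq\emptyset$. If $A$ is compact and $0\notin conv(A)$, then $cone(A)$ is closed.

Let $\varphi$ be Lipschitz near $\hat x$. Its Clarke and Michel-Penot directional derivatives are

$$\varphi^\circ(\hat x;v):=\limsup_{y\to\hat x,\ \tau\downarrow0}\frac{\varphi(y+\tau v)-\varphi(y)}{\tau},$$

$$\varphi^\diamond(\hat x;v):=\sup_{w\in\mathbb R^n}\limsup_{\tau\downarrow0}\frac{\varphi(\hat x+\tau w+\tau v)-\varphi(\hat x+\tau w)}{\tau}.$$

**Theorem 2.1** ([5, 17]). *Let $\varphi,\psi$ be Lipschitz near $\hat x$.*

(i) *The functions $\varphi^\circ(\hat x;\cdot)$ and $\varphi^\diamond(\hat x;\cdot)$ are the support functions of nonempty compact convex sets $\partial^c\varphi(\hat x)$ and $\partial^\diamond\varphi(\hat x)$, and $\partial^\diamond\varphi(\hat x)\subseteq\partial^c\varphi(\hat x)$.*

(ii) *Both subdifferentials satisfy $\partial(a\varphi+b\psi)(\hat x)\subseteq a\,\partial\varphi(\hat x)+b\,\partial\psi(\hat x)$ for $a,b\in\mathbb R$. For convex functions both are the usual subdifferential. If $\varphi$ is differentiable at $\hat x$, then $\partial^\diamond\varphi(\hat x)=\{\nabla\varphi(\hat x)\}$.*

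(iii) *If $\hat x$ is a local extremum of $\varphi$, then $0\in\partial^c\varphi(\hat x)$.*

(iv) *For $x,y$ near $\hat x$ there are $z\in[x,y]$ and $\xi\in\partial^c\varphi(z)$ with $\varphi(y)-\varphi(x)=\langle\xi,y-x\rangle$.*

**Definition 2.2.** A locally Lipschitz function $\varphi$ is *pseudoconvex* if, for all $x,y$, the inequality $\varphi^\circ(y;x-y)\ge0$ implies $\varphi(x)\ge\varphi(y)$. It is *pseudoaffine* if $\varphi$ and $-\varphi$ are pseudoconvex.

Functions that are infine in the sense of [13, Definition 2.5] are affine, hence pseudoaffine. The next facts are standard.

**Lemma 2.3.** *A pseudoconvex function has convex sublevel sets. If $h$ is pseudoaffine, $h(\hat x)=0$ and $\xi\in\partial^ch(\hat x)$, then $h^{-1}(0)=\{x\mid\langle\xi,x-\hat x\rangle=0\}$.*

*Proof.* Suppose that a pseudoconvex $\varphi$ attains its maximum over $[x,y]$ at $z$, with $\varphi(z)>\max\{\varphi(x),\varphi(y)\}$. Then $\varphi(z)\ge\varphi(z-\tau(x-z))$ for small $\tau>0$, so $\varphi^\circ(z;x-z)\ge0$. This gives $\varphi(x)\ge\varphi(z)$, a contradiction.

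For $h$, pseudoaffinity gives $h(x)\ge0$ when $\langle\xi,x-\hat x\rangle\ge0$, and $h(x)\le0$ when $\langle\xi,x-\hat x\rangle\le0$. If $h(x)=0$ and $\langle\xi,x-\hat x\rangle\ne0$, then $x$ is a local extremum, so $0\in\partial^ch(x)$. Pseudoaffinity then makes $h$ constant, which contradicts $\xi\neq0$. □

In the next two lemmas, $F:\mathbb R^n\to\mathbb R^N$ is Lipschitz with constant $\ell>0$, and $\Lambda\subseteq\mathbb R^N$ is a nonempty compact set such that

$$0\notin\partial^\diamond\langle\mu,F\rangle(0)\qquad\forall\mu\in\Lambda.\tag{2.1}$$

**Lemma 2.4.** *There is a continuous map $d:\Lambda\to\mathbb R^n$ with the following property. For every $R>0$ there is $\tau_R>0$ such that*

$$\langle\mu,F(z+\tau d(\mu))-F(z)\rangle\le-2\tau\qquad\text{if }\ \mu\in\Lambda,\ \ 0<\tau<\tau_R,\ \ \|z\|\le R\tau.$$

*Proof.* The function $D(\mu,v):=\langle\mu,F\rangle^\diamond(0;v)$ is sublinear in $v$, and the Lipschitz property of $F$ gives

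$$|D(\mu,v)-D(\mu',v)|\le\ell\,\|v\|\,\|\mu-\mu'\|.\tag{2.2}$$

By (2.1), for each $\mu\in\Lambda$ there is $v$ with $D(\mu,v)<-3$. By (2.2), the same $v$ works near $\mu$. A finite partition of unity therefore gives a continuous $d$ with $D(\mu,d(\mu))\le-3$ on $\Lambda$.

If the assertion failed for some $R$, there would be violating sequences with $\tau_\nu\downarrow0$, $\mu_\nu\to\mu$ and $z_\nu/\tau_\nu\to w$. Since $F$ is Lipschitz and $d$ is continuous, we would get

$$\limsup_{\nu\to\infty}\frac{\langle\mu,F(\tau_\nu w+\tau_\nu d(\mu))-F(\tau_\nu w)\rangle}{\tau_\nu}\ge-2,$$

contrary to $D(\mu,d(\mu))\le-3$. □

The direction $d(\mu)$ is only known to decrease $\langle\mu,F\rangle$. We now decrease all these functions simultaneously.

**Lemma 2.5.** *Let $\Lambda$ also be convex. There are $C>0$ and a continuous map $\eta:\mathbb R^n\times(0,\infty)\to\mathbb R^n$, with $\|\eta(z,\tau)-z\|\le C\tau$, that has the following property. For every $R>0$ there is $\tau'_R>0$ such that*

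$$\max_{\mu\in\Lambda}\langle\mu,F(\eta(z,\tau))-F(z)\rangle\le-\tau\qquad\text{if }\ 0<\tau<\tau'_R,\ \ \|z\|\le R\tau.$$

*Proof.* Put $a:=\max_\Lambda\|d(\mu)\|>0$ and $b:=\max_\Lambda\|\mu\|$. Fix an integer $\nu_0\ge\max\{1,\ell^2a^2b^2\}$, and let $\pi$ be the projection onto $\Lambda$. Given $(z,\tau)$, set $\varepsilon:=\ell^2a^2\tau$ and

$$z_0:=z,\qquad y_\nu:=F(z_\nu)-F(z),\qquad z_{\nu+1}:=z_\nu+\tau\,d\big(\pi(y_\nu/\varepsilon)\big).$$

The map $\eta(z,\tau):=z_{\nu_0}$ is continuous. With $C:=\nu_0a$ we have $\|z_\nu-z\|\le C\tau$ for $\nu\le\nu_0$.

The function

$$\Psi(y):=\max_{\mu\in\Lambda}\Big(\langle\mu,y\rangle-\frac\varepsilon2\|\mu\|^2\Big)$$

is differentiable, and its gradient $\pi(y/\varepsilon)$ is Lipschitz with constant $1/\varepsilon$. Let $\|z\|\le R\tau$ and $\tau<\tau'_R:=\tau_{R+C}$. For $\nu<\nu_0$, Lemma 2.4 gives

$$\Psi(y_{\nu+1})\le\Psi(y_\nu)-2\tau+\frac{(\ell a\tau)^2}{2\varepsilon}=\Psi(y_\nu)-\frac32\tau.$$

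Since $\Psi(y_0)=\Psi(0)\le0$, it follows that

$$\max_{\mu\in\Lambda}\langle\mu,y_{\nu_0}\rangle\le\Psi(y_{\nu_0})+\frac{\varepsilon b^2}2\le-\frac32\nu_0\tau+\frac12\nu_0\tau\le-\tau.\qquad\square$$

## 3 Necessary Conditions

Let $S$ be the feasible set of (P), and put $I:=\{1,\dots,m\}$ and $f:=(f_1,\dots,f_m)$. A point $\hat x\in S$ is a *local weakly efficient solution* if no $x\in S$ near $\hat x$ satisfies $f_i(x)<f_i(\hat x)$ for all $i\in I$. For $\hat x\in S$ set

$$J(\hat x):=\{j\in J\mid g_j(\hat x)=0\},\qquad\mathcal B(\hat x):=\bigcup_{j\in J(\hat x)}\partial^cg_j(\hat x),$$

$$L:=\limsup_{x\to\hat x}\ \max_{i\in I}\frac{(f_i(x)-f_i(\hat x))_+}{\|x-\hat x\|}.$$

Thus $L$ is at most any common Lipschitz constant of the objectives near $\hat x$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$. The *KKT condition* for (P) asks for $\alpha\in\Delta$ and numbers $\beta_j\ge0$, $\gamma_t\in\mathbb R$, only finitely many of them nonzero, such that

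$$0\in\sum_{i\in I}\alpha_i\partial^cf_i(\hat x)+\sum_{j\in J(\hat x)}\beta_j\partial^cg_j(\hat x)+\sum_{t\in T}\gamma_t\partial^ch_t(\hat x).\tag{3.1}$$

**Definition 3.1.** A *system at $\hat x$* is a map $c=(c_0,c_1,\dots,c_q)$, $q\ge0$, which is Lipschitz near $\hat x$ and satisfies

$$c(\hat x)\in K:=(-\infty,0]\times\{0\}^q.$$

Put $\rho(x,s):=(\|x-\hat x\|^2+s^2)^{1/2}$ and $\Omega_r:=\{(x,s)\mid s>0,\ \rho(x,s)<r\}$. A *$\kappa$-obstruction* for $c$ is a continuous map $p:\Omega_r\to\mathbb R^{1+q}$, for some $r>0$, such that

$$\|p(x,s)\|_\infty\le\kappa\,\rho(x,s)\quad\text{and}\quad c(x)+p(x,s)\notin K\qquad\forall(x,s)\in\Omega_r.$$

The *Slater modulus* $\sigma(c)\in[0,\infty]$ is the infimum of all $\kappa>0$ for which a $\kappa$-obstruction exists.

If $q=0$ and $c_0(\hat x)<0$, then $\sigma(c)=\infty$. If $q=0$ and $c_0(\hat x)=0$, then

$$\sigma(c)=\limsup_{x\to\hat x}\frac{(-c_0(x))_+}{\|x-\hat x\|}.\tag{3.2}$$

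Indeed, $p=\kappa\rho$ is an obstruction whenever $\kappa$ exceeds the right side. Conversely, a $\kappa$-obstruction gives $c_0(x)>-\kappa\rho(x,s)$, and we may let $s\downarrow0$.

The admissible multipliers of a system form the cone

$$\Gamma(c):=\{\lambda\in\mathbb R_+\times\mathbb R^q\mid\lambda_0c_0(\hat x)=0\}.$$

**Definition 3.2.** We say that (P) satisfies the *first-order Slater constraint qualification* (FSCQ, briefly) at $\hat x\in S$ if there is a system $c$ at $\hat x$ such that:

(i) every $x$ near $\hat x$ with $c(x)\in K$ belongs to $S$;

(ii) $\sigma(c)>0$;

(iii) if $c_0(\hat x)=0$, then $\partial^\diamond c_0(\hat x)\subseteq cone(\mathcal B(\hat x))$;

(iv) there are distinct $t_1,\dots,t_q\in T$ with $\partial^\diamond c_k(\hat x)\subseteq\partial^ch_{t_k}(\hat x)$ for $k=1,\dots,q$.

The typical choice is $c=(\sup_jg_j,h_{t_1},\dots,h_{t_q})$, treated in Theorem 3.6. Conditions (iii) and (iv) serve only to translate multipliers for $c$ into multipliers for (P). We can now state the main result.

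**Theorem 3.3.** *Let $\hat x$ be a local weakly efficient solution of (P).*

(a) *If a system $c$ at $\hat x$ satisfies* (i) *and* (ii) *of Definition 3.2, then there are $\alpha\in\Delta$ and $\lambda\in\Gamma(c)$ such that*

$$0\in\partial^\diamond\big(\langle\alpha,f\rangle+\langle\lambda,c\rangle\big)(\hat x),\qquad\|\lambda\|_1\le\frac L{\sigma(c)}.\tag{3.3}$$

(b) *If FSCQ holds at $\hat x$, then* (3.1) *holds with at most $n$ nonzero $\beta_j$.*

*Proof.* (a) We may assume $\hat x=0$ and $f(0)=0$. After composing with the projection onto a small ball about $0$, we may assume that $F:=(f,c)$ is Lipschitz on $\mathbb R^n$ with constant $\ell>0$.

If $c_0(0)<0$, replace $c_0$ by the constant $-1$. This changes neither $\sigma(c)$ nor the solutions of $c(x)\in K$ near $0$, and any $\lambda_0$ found below can then be replaced by $0$. So we may ignore the requirement $\lambda_0c_0(0)=0$.

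Fix $M>L/\sigma(c)$ and put

$$\Lambda:=\Delta\times\{\lambda\in\mathbb R_+\times\mathbb R^q\mid\|\lambda\|_1\le M\}.$$

It suffices to find $\mu\in\Lambda$ with $0\in\partial^\diamond\langle\mu,F\rangle(0)$. Indeed, the set of $\mu$ satisfying this inclusion is closed by (2.2), so we may then let $M\downarrow L/\sigma(c)$. Suppose, on the contrary, that (2.1) holds. We construct an obstruction of size less than $\sigma(c)$.

*Step 1: a continuous iteration.* Take $\eta$ and $C$ from Lemma 2.5, enlarging $C$ so that $\ell C\ge1$, and put $\theta:=1/(2\ell C)$. Choose numbers $L<L'<L''<M\sigma(c)$ and an integer $\nu_1$ with

$$\big(1-(1-\theta)^{\nu_1}\big)L''\ge L'.$$

For $(x,s)$ with $s>0$, write $\rho=\rho(x,s)$. Set $z_0:=x$ and $a_0:=L''\rho$, and for $\nu<\nu_1$ define

$$z_{\nu+1}:=\eta(z_\nu,\theta a_\nu),\qquad D_\nu:=\min_{i\in I}\big(f_i(z_\nu)-f_i(z_{\nu+1})\big),\qquad a_{\nu+1}:=a_\nu-D_\nu.$$

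Since $|D_\nu|\le\ell C\theta a_\nu=a_\nu/2$, we have $a_\nu/2\le a_{\nu+1}\le3a_\nu/2$. Hence the iteration is well defined and continuous in $(x,s)$.

For $\nu\le\nu_1$, the ratios $a_\nu/\rho$ lie between two positive constants independent of $(x,s)$, and the ratios $\|z_\nu\|/\rho$ are uniformly bounded. Thus $\|z_\nu\|\le R\theta a_\nu$ for some $R$ independent of $(x,s)$. If $r$ is small, the estimate of Lemma 2.5 therefore applies at every step, for all $(x,s)\in\Omega_r$.

*Step 2: estimates.* For $y\in\mathbb R^{1+q}$ put

$$|y|_K:=\max\{(y_0)_+,|y_1|,\dots,|y_q|\}.$$

This function is subadditive, and $M|\cdot|_K$ is the support function of the second factor of $\Lambda$. Lemma 2.5 now reads

$$-D_\nu+M\,|c(z_{\nu+1})-c(z_\nu)|_K\le-\theta a_\nu.\tag{3.4}$$

In particular $D_\nu\ge\theta a_\nu$, so $0<a_{\nu_1}\le(1-\theta)^{\nu_1}a_0$. Consequently

$$L'\rho\le\sum_{\nu<\nu_1}D_\nu=a_0-a_{\nu_1}\le L''\rho.$$

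Write $z:=z_{\nu_1}$. The definition of $D_\nu$ and the sum of the inequalities (3.4) give

$$f_i(z)\le f_i(x)-L'\rho\quad(i\in I),\qquad|c(z)-c(x)|_K\le\frac{L''}M\,\rho.\tag{3.5}$$

*Step 3: the obstruction.* For small $r$ we have $f_i(x)\le L'\|x\|<L'\rho$ on $\Omega_r$. By (3.5), $f_i(z)<0$ for all $i\in I$. Since $\|z\|=O(\rho)$, local weak efficiency and condition (i) give $c(z)\notin K$, after decreasing $r$ once more. Define

$$p(x,s):=\Big(\big(c_0(z)-c_0(x)\big)_+,\ c_1(z)-c_1(x),\ \dots,\ c_q(z)-c_q(x)\Big).$$

This map is continuous. The first coordinate of $c(x)+p(x,s)$ is at least $c_0(z)$, and its other coordinates equal those of $c(z)$. Hence $c(x)+p(x,s)\notin K$. By (3.5), $\|p\|_\infty\le(L''/M)\rho$. Thus $\sigma(c)\le L''/M<\sigma(c)$, a contradiction.

(b) Apply (a) and Theorem 2.1(i)–(ii). By (iv), the terms $\lambda_k\partial^\diamond c_k(\hat x)$ with $k\ge1$ are covered by taking $\gamma_{t_k}:=\lambda_k$. By (iii), $\lambda_0\partial^\diamond c_0(\hat x)\subseteq cone(\mathcal B(\hat x))$. By Carathéodory's theorem, each element of this cone is a nonnegative combination of at most $n$ elements of $\mathcal B(\hat x)$. Terms with the same index $j$ can be merged because $\partial^cg_j(\hat x)$ is convex. □

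We next give two tests for $\sigma(c)>0$. The second uses only the values of $c$ on a sequence of discs, which play the role of Slater points. The cubes in the proof of [6, Theorem 3.2] are of this kind.

**Theorem 3.4.** *Let $c$ be a system at $\hat x$.*

(a) *If $0\notin\partial^\diamond\langle\lambda,c\rangle(\hat x)$ for every nonzero $\lambda\in\Gamma(c)$, then $\sigma(c)>0$. If $c$ is differentiable at $\hat x$, the converse also holds.*

(b) *Let $q\ge1$, $H:=(c_1,\dots,c_q)$, $\kappa>0$ and $r_\nu\downarrow0$. Let $\mathbb D$ be the closed unit ball of $\mathbb R^N$, $N\ge1$, and let $\phi_\nu:\mathbb D\to\mathbb R^n$ be continuous. Suppose that, for every $\nu$,*

- *$\|\phi_\nu-\hat x\|\le r_\nu$ and $c_0\circ\phi_\nu\le-\kappa r_\nu$ on $\mathbb D$;*
- *$\|H\circ\phi_\nu\|_\infty\ge\kappa r_\nu$ on $\partial\mathbb D$;*
- *$H\circ\phi_\nu:\partial\mathbb D\to\mathbb R^q\setminus\{0\}$ is not homotopic to a constant.*

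*Then $\sigma(c)\ge\kappa$.*

*Proof.* (a) As before, assume that $\hat x=0$ and that $c$ is globally Lipschitz. If $\Gamma(c)=\{0\}$, then $q=0$ and $c_0(0)<0$, so $\sigma(c)=\infty$. Otherwise apply Lemma 2.4 to $c$ and the set of unit vectors of $\Gamma(c)$. Choose $\kappa>0$ with

$$\kappa\sqrt{q+1}\,\big(1+\max\|d\|\big)\le1,$$

and suppose that $p$ is a $\kappa$-obstruction. For small $\tau>0$, define on $Q:=\{\lambda\in\Gamma(c)\mid\|\lambda\|\le1\}$ the continuous maps

$$x(\lambda):=\tau\|\lambda\|\,d(\lambda/\|\lambda\|),\quad x(0):=0,\qquad V(\lambda):=c(x(\lambda))+p(x(\lambda),\tau).$$

Since $\langle\lambda,c(0)\rangle=0$, Lemma 2.4 gives $\langle\lambda,V(\lambda)\rangle\le-\tau$ when $\|\lambda\|=1$.

By Brouwer's theorem, some $\lambda\in Q$ equals the projection of $\lambda+V(\lambda)$ onto $Q$. This means that $\langle V(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in Q$. Taking $\lambda'=0$ shows that $\|\lambda\|<1$. Taking $\lambda'=\lambda+\varepsilon\mu$, with $\mu\in\Gamma(c)$ and $\varepsilon>0$ small, then gives $V(\lambda)\in\Gamma(c)^*$.

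Thus $V_k(\lambda)=0$ for $k\ge1$, and $V_0(\lambda)\le0$ if $c_0(0)=0$. If $c_0(0)<0$, then $V_0(\lambda)<0$ because $\tau$ is small. In both cases $V(\lambda)\in K$, a contradiction. Hence $\sigma(c)\ge\kappa$.

Conversely, let $c$ be differentiable at $0$, and let $\nabla\langle\lambda,c\rangle(0)=0$ for some nonzero $\lambda\in\Gamma(c)$. For any $\kappa>0$, the map $p:=\kappa\rho\lambda/\|\lambda\|_\infty$ satisfies $\langle\lambda,c+p\rangle>0$ for small $\rho$. Since $\langle\lambda,\cdot\rangle\le0$ on $K$, it is an obstruction. So $\sigma(c)=0$.

(b) Let $p=(p_0,p')$ be a $\kappa'$-obstruction with $\kappa'<\kappa$. Fix a large $\nu$ and then a small $s>0$, so that $\|p(\phi_\nu,s)\|_\infty<\kappa r_\nu$ on $\mathbb D$. Then $c_0\circ\phi_\nu+p_0(\phi_\nu,s)<0$, so the map $H\circ\phi_\nu+p'(\phi_\nu,s)$ has no zero on $\mathbb D$. Its restriction to $\partial\mathbb D$ is therefore homotopic to a constant in $\mathbb R^q\setminus\{0\}$. But the linear homotopy joins this restriction to $H\circ\phi_\nu$ without meeting $0$, a contradiction. □

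Theorems 3.3(a) and 3.4(a) together recover the Fritz John rule of Ioffe [12] in $\mathbb R^n$, without a set constraint. The new information is that the objective multiplier can be taken nonzero whenever $\sigma(c)>0$, even if abnormal multipliers exist.

We now show that Theorem 3.3 contains the main result of [13]. The hypotheses below are weaker than the weak Slater qualification [13, Definition 3.1], which requires joint upper semicontinuity, infine equalities and $J\subseteq\mathbb R^p$. The normal cone computation in the proof is closely related to [2, 15].

**Theorem 3.5.** *Suppose that:*

- *$J$ is a compact space, and $j\mapsto g_j(x)$ is upper semicontinuous for each $x$;*
- *every $g_j$ is pseudoconvex, and every $h_t$ is pseudoaffine;*
- *some $x_0$ satisfies $g_j(x_0)<0$ for all $j\in J$ and $h_t(x_0)=0$ for all $t\in T$.*

*Then FSCQ holds at every $\hat x\in S$. In particular,* (3.1) *holds at every local weakly efficient solution.*

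*Proof.* By Lemma 2.3, the sets $X_j:=\{x\mid g_j(x)\le0\}$ and $X:=\bigcap_jX_j$ are closed and convex. For each $j$, choose a simplex with $x_0$ in its interior and with $g_j<0$ at its vertices. By upper semicontinuity, this simplex lies in $X_{j'}$ for all $j'$ near $j$. Compactness of $J$ gives $x_0\in\operatorname{int}X$. Hence

$$c_0(x):=\inf\{\tau>0\mid x-x_0\in\tau(X-x_0)\}-1$$

is a finite convex function with $\{c_0\le0\}=X$ and $c_0(x_0)=-1$.

Pick $\xi_t\in\partial^ch_t(\hat x)$ for $t\in T$. Let $\xi_{t_1},\dots,\xi_{t_q}$ be a basis of their span, and put $c_k(x):=\langle\xi_{t_k},x-\hat x\rangle$. Condition (iv) of Definition 3.2 is clear, and (i) follows from Lemma 2.3.

To prove (ii), let $\lambda\in\Gamma(c)$ and $0\in\partial^\diamond\langle\lambda,c\rangle(\hat x)$. The convex function $\langle\lambda,c\rangle$ then has minimum value $0$, while its value at $x_0$ is $-\lambda_0$. So $\lambda_0=0$, and linear independence gives $\lambda=0$. Theorem 3.4(a) now yields (ii).

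For (iii), write $\mathcal B=\mathcal B(\hat x)$. It suffices to show that every normal to $X$ at $\hat x$ lies in $cone(\mathcal B)$. For $j\in J(\hat x)$ put $P_j:=(\partial^cg_j(\hat x))^s$. Pseudoconvexity and the definition of $g_j^\circ$ give

$$v\in P_j\iff g_j(\hat x+\tau v)<0\ \text{ for some }\tau>0.\tag{3.6}$$

In particular $x_0-\hat x\in\mathcal B^s$. Also, for each $v$, the set $\{j\in J(\hat x)\mid v\in P_j\}$ is open in the compact space $J(\hat x)$.

We claim that $W:=\{\xi/\|\xi\|\mid\xi\in\mathcal B\}$ is compact. Let $w_\nu\to w$ with $w_\nu\in W\cap cone(\partial^cg_{j_\nu}(\hat x))$ and $j_\nu\in J(\hat x)$. Let $j$ be a cluster point of $(j_\nu)$ in $J(\hat x)$. Each $v\in P_j$ belongs to $P_{j_\nu}$ for infinitely many $\nu$, so $\langle w,v\rangle\le0$. Therefore

$$w\in P_j^*=(\partial^cg_j(\hat x))^{**}=cone(\partial^cg_j(\hat x)),$$

which proves the claim. Since $x_0-\hat x\in W^s$, we have $0\notin conv(W)$. Hence $cone(\mathcal B)=cone(W)$ is closed.

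Finally, let $v\in\mathcal B^s$. For each $j\in J$ there is $\tau_j>0$ with $g_j(\hat x+\tau_jv)<0$, by (3.6) if $j$ is active and by continuity otherwise. Upper semicontinuity and convexity give $[\hat x,\hat x+\tau_jv]\subseteq X_{j'}$ for $j'$ near $j$. By compactness, $\hat x+\tau v\in X$ for some $\tau>0$. Thus every normal to $X$ at $\hat x$ lies in $(\mathcal B^s)^*=\mathcal B^{**}=cone(\mathcal B)$. □

We turn to constraints with no convexity property. Put $G:=\sup_{j\in J}g_j$, with $G:=-1$ if $J=\emptyset$. We use the following standard assumption (compare [5, Theorem 2.8.2]), which is automatic when $J$ is finite.

**(U)** $J$ is a compact metric space, $j\mapsto g_j(\hat x)$ is upper semicontinuous, and the $g_j$ have a common Lipschitz constant on a neighborhood of $\hat x$. Moreover, if $j_\nu\to j\in J(\hat x)$, $x_\nu\to\hat x$, $\xi_\nu\in\partial^cg_{j_\nu}(x_\nu)$ and $\xi_\nu\to\xi$, then $\xi\in\partial^cg_j(\hat x)$.

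**Theorem 3.6.** *Let $\hat x$ be a local weakly efficient solution of (P) at which* (U) *holds. Let $t_1,\dots,t_q\in T$ be distinct, and suppose that near $\hat x$ the set $S$ is described by the system $c:=(G,h_{t_1},\dots,h_{t_q})$. If $\sigma(c)>0$, then FSCQ holds at $\hat x$, and* (3.1) *holds with*

$$\sum_{j\in J(\hat x)}\beta_j+\sum_{t\in T}|\gamma_t|\le\frac L{\sigma(c)}.$$

*Proof.* By (U), $G$ is Lipschitz near $\hat x$ and $\mathcal B(\hat x)$ is compact. In view of Theorem 3.3(a), it suffices to prove that

$$\partial^cG(\hat x)\subseteq conv(\mathcal B(\hat x))\qquad\text{if }G(\hat x)=0.\tag{3.7}$$

Fix $v$, and let $y_\nu\to\hat x$ and $\tau_\nu\downarrow0$ realize $G^\circ(\hat x;v)$. Choose $j_\nu$ with

$$g_{j_\nu}(y_\nu+\tau_\nu v)\ge G(y_\nu+\tau_\nu v)-\tau_\nu^2.$$

Then $g_{j_\nu}(\hat x)\to0$, so a subsequence of $(j_\nu)$ converges to an active index. Theorem 2.1(iv) gives $x_\nu\to\hat x$ and $\xi_\nu\in\partial^cg_{j_\nu}(x_\nu)$ with

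$$\langle\xi_\nu,v\rangle\ge\frac{G(y_\nu+\tau_\nu v)-G(y_\nu)}{\tau_\nu}-\tau_\nu.$$

Passing to a further subsequence and using (U), we obtain $\xi\in\mathcal B(\hat x)$ with $\langle\xi,v\rangle\ge G^\circ(\hat x;v)$. Since $v$ is arbitrary and $conv(\mathcal B(\hat x))$ is compact, (3.7) follows. □

For pseudoaffine equalities we obtain Slater's theorem, with its multiplier bound, for nonconvex inequalities.

**Corollary 3.7.** *Let $\hat x$ be a local weakly efficient solution of (P) at which* (U) *holds, and let all $h_t$ be pseudoaffine. Suppose that there are $\kappa>0$ and points $x_\nu\to\hat x$, $x_\nu\ne\hat x$, such that*

$$g_j(x_\nu)\le-\kappa\|x_\nu-\hat x\|\quad\forall j\in J,\qquad h_t(x_\nu)=0\quad\forall t\in T.$$

*Then* (3.1) *holds with $\sum_j\beta_j\le L/\kappa$.*

*Proof.* Pick $\xi_t\in\partial^ch_t(\hat x)$, and let $E$ be the orthogonal complement of their span. By Lemma 2.3, the equalities define the affine space $\hat x+E$. The restriction of $G$ to this space has modulus at least $\kappa$, by (3.2) or because $G(\hat x)<0$.

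Apply Theorem 3.3(a) in $\hat x+E$. We obtain $\alpha\in\Delta$ and $\lambda_0\in[0,L/\kappa]$, with $\lambda_0G(\hat x)=0$, such that $\Phi:=\langle\alpha,f\rangle+\lambda_0G$ satisfies $\Phi^\diamond(\hat x;v)\ge0$ for all $v\in E$. Here we used that restriction cannot increase the Michel-Penot derivative. By separation, $\partial^\diamond\Phi(\hat x)$ meets $E^\perp=\operatorname{span}\{\xi_t\mid t\in T\}$. Theorem 2.1 and (3.7) complete the proof. □

The next result extends the necessity statements of [8, 14] for Lipschitz data. It requires no regularity of the $g_j$, and it allows semi-infinite constraints and star-shaped sets.

**Corollary 3.8.** *Let $\hat x$ be a local weakly efficient solution of (P) at which* (U) *holds, let all $h_t$ be pseudoaffine, and let $0\notin\mathcal B(\hat x)$. Suppose that $X:=\{x\mid g_j(x)\le0\ \forall j\in J\}$ is star-shaped with respect to $\hat x$ and has an interior point $x_0\ne\hat x$ that satisfies the equalities. Then* (3.1) *holds.*

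*Proof.* By (U) and $0\notin\mathcal B(\hat x)$, there are $b,\varepsilon>0$ such that $\|\xi\|>b$ whenever $g_j(\hat x)>-\varepsilon$, $\|x-\hat x\|<\varepsilon$ and $\xi\in\partial^cg_j(x)$. Let $X$ contain the closed ball of radius $r$ about $x_0$. For $0<\tau\le1$, it then contains the closed ball of radius $\tau r$ about $x_\tau:=\hat x+\tau(x_0-\hat x)$.

Let $\tau$ be small and $g_j(\hat x)>-\varepsilon$. By Theorem 2.1(ii)–(iii), the function $g_j-b\|\cdot-x_\tau\|$ cannot attain its maximum over this ball at an interior point. So the maximum is attained on the boundary, which gives $g_j(x_\tau)\le-b\tau r$. For all other $j$ we have $g_j(x_\tau)\le-\varepsilon/2$. Since $x_\tau$ satisfies the equalities, Corollary 3.7 applies with $\kappa=br/\|x_0-\hat x\|$. □

**Remark 3.9.** Assume (U), and let $T$ be finite. Suppose that $0\in\sum_t\gamma_t\partial^ch_t(\hat x)$ only for $\gamma=0$, and that some $v\in\mathcal B(\hat x)^s$ is orthogonal to every $\partial^ch_t(\hat x)$. Pairing with $v$ and using (3.7) shows that $(G,(h_t)_{t\in T})$ passes the test of Theorem 3.4(a). Thus this Mangasarian-Fromovitz condition also implies FSCQ. The version in [13, Theorem 3.6] omits (U) and is not valid as stated; see Example 4.5.

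## 4 Sharpness of the Constraint Qualification

Let $c$ be a system at $\hat x\in\mathbb R^n$. Let $\tilde c$ be a system at $(\hat x,0)\in\mathbb R^n\times\mathbb R^{n'}$, $n'\ge0$, with the same number of components. Their *first-order distance* is

$$\delta(\tilde c,c):=\limsup_{(x,u)\to(\hat x,0)}\frac{\|\tilde c(x,u)-c(x)\|_\infty}{\|(x-\hat x,u)\|}.$$

We call $\tilde c$ *deficient* if, for some locally Lipschitz objectives, $(\hat x,0)$ is a local weakly efficient solution subject to $\tilde c(x,u)\in K$ but does not satisfy the KKT condition (3.1) for that problem.

**Theorem 4.1.** *For every system $c$ at $\hat x$,*

$$\sigma(c)=\inf\{\delta(\tilde c,c)\mid\tilde c\text{ is deficient}\}.$$

*More precisely:*

(a) *If $\delta(\tilde c,c)<\sigma(c)$, then $\sigma(\tilde c)\ge\sigma(c)-\delta(\tilde c,c)$, and $\tilde c$ is not deficient.*

(b) *If $\sigma(c)<\kappa<\infty$, there is a deficient system $\tilde c$ with $n'=1$ and $\delta(\tilde c,c)\le\kappa$. For this system the KKT condition fails for the single linear objective $(x,u)\mapsto u$.*

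*Proof.* (a) Since $\delta(\tilde c,c)$ is finite, $\tilde c(\hat x,0)=c(\hat x)$. If $p$ is a $\kappa$-obstruction for $\tilde c$ and $\delta'>\delta(\tilde c,c)$, then

$$(x,s)\mapsto\tilde c(x,0)-c(x)+p\big((x,0),s\big)$$

is a $(\kappa+\delta')$-obstruction for $c$ on a small $\Omega_r$. This proves the inequality, and Theorem 3.3 shows that $\tilde c$ is not deficient.

(b) Let $\hat x=0$, and let $p$ be a $\kappa'$-obstruction on $\Omega_r$, with $\kappa'<\kappa$ and $r$ small. Put

$$O:=\{(x,u)\in\mathbb R^n\times\mathbb R\mid(x,u^2)\in\Omega_r\},\qquad w(x,u):=\kappa(\|x\|+u^2).$$

The set $O$ is open and contains all points near the origin with $u\ne0$. On $O$, the continuous map $c(x)+p(x,u^2)$ avoids the closed set $K$, and $\|p(x,u^2)\|_\infty<w(x,u)$. Approximating this map with a positive continuous tolerance, we obtain a smooth map $b:O\to\mathbb R^{1+q}$ such that

$$b(x,u)\notin K,\qquad\|b(x,u)-c(x)\|_\infty<w(x,u).\tag{4.1}$$

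The derivative of $b$ may be unbounded, so we damp it. Take smooth functions $\chi_\nu\ge0$ with compact supports in $O$ such that the sets $\{\chi_\nu>0\}$ cover $O$. Choose $\varepsilon_\nu>0$ with

$$\sum_\nu\varepsilon_\nu\big(\sup\chi_\nu+\|\chi_\nu b\|_{C^1}\big)<\infty.$$

Then $\zeta:=\sum_\nu\varepsilon_\nu\chi_\nu b$ is of class $C^1$ on $\mathbb R^{n+1}$. At each point of $O$ it is a positive multiple of $b$. Outside $O$, and in particular at the origin, it vanishes together with its derivative. For $k=0,\dots,q$ define

$$\tilde c_k(x,u):=\big(c_k(x)-w(x,u)\big)_+-\big(-c_k(x)-w(x,u)\big)_++\zeta_k(x,u).$$

This map is Lipschitz near the origin, and $\tilde c(0,0)=c(0)$. Since $\|\tilde c-c\|_\infty\le w+\|\zeta\|_\infty$, we have $\delta(\tilde c,c)\le\kappa$.

On $O$, each $\tilde c_k$ has the same sign as $b_k$. Indeed, if $|c_k|\le w$, then $\tilde c_k=\zeta_k$. If $|c_k|>w$, then $c_k$ and $b_k$ have the same sign by (4.1). Membership in $K$ depends only on signs, so $\tilde c\notin K$ on $O$. Hence every solution of $\tilde c\in K$ near the origin has $u=0$, and the origin is a local minimizer of the objective $u$.

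On the other hand,

$$|\tilde c_k(x,u+\tau)-\tilde c_k(x,u)|\le\kappa|(u+\tau)^2-u^2|+|\zeta_k(x,u+\tau)-\zeta_k(x,u)|=o(|\tau|)$$

as $(x,u,\tau)\to0$. So every Clarke subgradient of every $\tilde c_k$ at the origin has last coordinate $0$. The gradient of the objective has last coordinate $1$, and the KKT condition fails. □

Consider any property of systems that guarantees the KKT rule and survives the addition of a variable followed by a sufficiently small first-order change. By (b), it implies $\sigma>0$. By (a), the condition $\sigma>0$ is itself such a property.

The following examples compare our results with the usual qualifications and show the role of the hypotheses. In each of them $m=1$ and $\hat x=0$.

**Example 4.2.** In $\mathbb R^2$, let $T=\emptyset$ and

$$f(x)=-x_1,\qquad g_1(x)=x_2-\|x\|+\|x\|^2,\qquad g_2(x)=\min\{x_1,0\}+\big((x_1)_+\big)^2.$$

Feasible points satisfy $x_1\le0$, so $0$ is optimal. For $\tau>0$ we have $G(-\tau,0)=-\tau+\tau^2$, and $G(x)\ge-\|x\|$ everywhere. By (3.2), $\sigma(G)=1=L$. Theorem 3.6 gives multipliers with $\beta_1+\beta_2\le1$.

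Here $\partial^cg_1(0)$ is the closed disc of radius $1$ about $(0,1)$, and $\partial^cg_2(0)=[0,1]\times\{0\}$. So (3.1) forces $\beta_2\ge1$, and the bound is attained. The usual hypotheses all fail:

- Both subdifferentials contain $0$. Thus abnormal multipliers exist, and neither constraint is pseudoconvex. We also have $0\in\partial^\diamond G(0)$, because $G(x)=x_1^2$ for small $x$ in an open cone around $(1,0)$.
- For every $M$, we have $f(\tau,0)+MG(\tau,0)_+=-\tau+M\tau^2<0$ for small $\tau>0$. Thus the problem is not calm, and there is no local error bound.
- The set $cone(\mathcal B(0))=\{\xi\mid\xi_2>0\}\cup(\mathbb R_+\times\{0\})$ is not closed.

**Example 4.3.** In $\mathbb R^2$, let $J=\emptyset$, $f(x)=x_2$, and consider the single equality

$$h(x)=(x_2-|x_1|)_+-(-x_2-|x_1|)_++x_2^3=0.$$

Its solution set is the $x_1$-axis. We have $0\in\partial^ch(0)$, and $h(\tau,-\tau)=-\tau^3$ shows that the problem is not calm. However, $h(0,\tau)=\tau+\tau^3$. Theorem 3.4(b), with $\phi_\nu(u)=(0,r_\nu u)$ on $[-1,1]$, gives $\sigma(-1,h)\ge1$. So Theorem 3.6 applies.

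**Example 4.4.** Solvability under *constant* perturbations at a linear rate, known as semiregularity [4], cannot replace $\sigma>0$. On $\mathbb C\times\mathbb R\cong\mathbb R^3$, consider the two real equations $H=0$, where

$$H(z,u):=(|z|+u^2)\exp\Big(\frac{\mathrm i\pi\operatorname{Re}z}{|z|+u^2}\Big),\qquad H(0,0):=0.$$

The map $(a,b)\mapsto b\exp(\mathrm i\pi a/b)$ is Lipschitz on the cone $|a|\le b$. Hence $H$ is locally Lipschitz, and the Clarke subgradients of its components at the origin have zero $u$-coordinate.

The map $H(\cdot,0)$ sends each circle about $0$ onto itself. So every equation $H=y$ has a solution of norm $|y|$. Yet the origin is the only zero of $H$, and the objective $u$ has no multipliers there.

**Example 4.5.** The last requirement in (U) cannot be dropped from Theorem 3.6. Let $J=[0,1]$, $T=\emptyset$, and

$$f(x)=x_1^2-x_1-x_2,\qquad g_j(x)=x_2+\big(j-2|x_1-j|\big)_+.$$

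The function $(j,x)\mapsto g_j(x)$ is Lipschitz. Each $g_j$ equals $x_2$ near $0$, so $\mathcal B(0)=\{(0,1)\}$. Also $G(0,-\tau)=-\tau$, so $\sigma(G)\ge1$.

Feasible points satisfy $x_2\le0$, and they satisfy $x_2\le-x_1$ when $0\le x_1\le1$. Thus $0$ is a global minimizer. Since $\nabla f(0)=(-1,-1)$, condition (3.1) fails, although (3.3) holds for the system $c=G$. The problem satisfies the Mangasarian-Fromovitz qualification of [13] with the direction $(0,-1)$. Hence [13, Theorem 3.6] also needs an additional hypothesis.

## References

[1] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* 6 (1956) 1–8.

[2] J.M. Borwein, Direct theorems in semi-infinite convex programming, *Math. Programming* 21 (1981) 301–318.

[3] S. Caro, R. Correa and A. Hantoute, Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342, 2026.

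[4] R. Cibulka, M. Fabian and A.Y. Kruger, On semiregularity of mappings, *J. Math. Anal. Appl.* 473 (2019) 811–836.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] M.V. Dolgopolik, A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials, *SIAM J. Optim.* 30 (2020) 2603–2627; arXiv:1910.06050.

[7] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* 355 (2003) 493–517.

[8] J. Dutta and C.S. Lalitha, Optimality conditions in convex optimization revisited, *Optim. Lett.* 7 (2013) 221–229.

[9] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* 62 (2015), Article 26.

[10] M. Furi, M. Martelli and A. Vignoli, On the solvability of nonlinear operator equations in normed spaces, *Ann. Mat. Pura Appl.* 124 (1980) 321–343.

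[11] M.A. Goberna and N. Kanzi, Optimality conditions in convex multiobjective SIP, *Math. Program.* 164 (2017) 167–191.

[12] A.D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, *Math. Programming* 58 (1993) 137–145.

[13] N. Kanzi and S. Nobakhtian, Nonsmooth multiobjective semi-infinite problems with mixed constraints, *Pac. J. Optim.* 13 (2017) 43–53.

[14] J.B. Lasserre, On representations of the feasible set in convex optimization, *Optim. Lett.* 4 (2010) 1–5.

[15] C. Li and K.F. Ng, Strong CHIP for infinite system of closed convex sets in normed linear spaces, *SIAM J. Optim.* 16 (2005) 311–340.

[16] M.A. López and E. Vercher, Optimality conditions for nondifferentiable convex semi-infinite programming, *Math. Programming* 27 (1983) 307–319.

[17] P. Michel and J.-P. Penot, Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, *C. R. Acad. Sci. Paris Sér. I* 298 (1984) 269–272.

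[18] B.S. Mordukhovich and T.T.A. Nghia, Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data, *SIAM J. Optim.* 23 (2013) 406–431.

[19] R.T. Rockafellar, Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Math. Programming Study* 17 (1982) 28–66.

[20] J.J. Ye, Nondifferentiable multiplier rules for optimization and bilevel optimization problems, *SIAM J. Optim.* 15 (2004) 252–274.
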